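\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\m}{\mathbf{m}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\W}{\Omega}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf Hybrid Attitude Observer on SO(3):\\ A Corrected Stability Condition with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the hybrid attitude and gyro bias observer of Wu, Kaufman and Lee. Their theorem on global asymptotic stability is false as stated: we exhibit admissible parameters and a solution whose attitude error never changes. We give a short, elementary proof of a corrected theorem. For bounded angular velocity, and with the flow set taken closed, it determines exactly which admissible parameters yield global asymptotic stability. We also show that deleting one term of the innovation restores the original conclusion over the entire original range of hysteresis gaps, provided that the two remaining weights differ and the expelling coefficient is nonzero. Both provisos are necessary.
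\end{abstract}

\section{Introduction}

Attitude observers that evolve on the special orthogonal group face a topological obstruction, since a continuous vector field on $\SO$ cannot have a globally asymptotically stable equilibrium~\cite{Bhat}. For example, the complementary filter of Mahony, Hamel and Pflimlin~\cite{Mahony} converges from almost all initial estimates, but it stalls at the undesired critical points of its error function.

Hybrid designs avoid this by switching among several error functions. In the synergistic approach of Mayhew and Teel~\cite{Mayhew}, at each undesired critical point of one function another function is smaller by more than a hysteresis gap, which forces a jump. Lee~\cite{Lee} built such a family from two orthogonal directions, and obtained an explicit range of gaps for attitude tracking.

Wu, Kaufman and Lee~\cite{Wu} added a third direction to this family and used it to estimate attitude and gyro bias. Their main theorem~\cite[Proposition 2]{Wu} asserts global asymptotic stability, with finitely many jumps, for the same range of gaps. The argument lists twelve critical points and differentiates the error functions mode by mode. It then obtains convergence of the bias from a bound on the second derivative of the innovation and a rank computation.

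The aim here is a simpler proof. However, the statement in~\cite{Wu} cannot be proved in full, because it is false. The third direction displaces the critical points, and it can move them into the flow set. We are not aware of an earlier correction. We give a counterexample, and then prove two results for bounded angular velocity. The first is a necessary and sufficient condition for the observer of~\cite{Wu}, with its flow set closed, to be globally asymptotically stable. The second shows that the whole claimed range of gaps is valid once the third term is deleted, under two nondegeneracy conditions that are implicit in~\cite{Wu}.

The closest other analysis is that of Berkane, Abdessameud and Tayebi~\cite[Theorem 1]{Berkane}. They prove exponential stability of hybrid observers for bounded angular velocity, using a Lyapunov function with a cross term and quadratic bounds on the error functions and their gradients. Their theorem requires every error function to vanish at the true attitude, so it does not apply to~\cite{Wu}.

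Our proof rests on two observations. First, each mode is a complementary filter for a suitably rotated frame, so a single identity locates all critical points. Second, the bias error can be read from the derivative of the attitude error, in which the angular velocity cancels. The innovation is therefore never differentiated. No table, rank computation, cross term, hybrid invariance principle, or bound on angular acceleration is needed. The ingredients are known: the switching principle is from~\cite{Mayhew}, the Lyapunov function is that of~\cite{Mahony,Wu}, the error kinematics appear in~\cite{Berkane}, and the description of critical points as half-turns is classical (see~\cite{Mahony,Mayhew}). All are derived below, and only Rodrigues' formula and Barbalat's lemma are quoted.

Section II formulates the problem. Section III recalls the observer and gives the counterexample. The corrected results are stated in Section IV, illustrated in Section V, and proved in the Appendix.

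\section{Problem Formulation}

The attitude $R\in\SO$ of a rigid body satisfies
\begin{align}
\dot R=R\hat\W, \label{eq:kin}
\end{align}
where $\hat xy=x^\wedge y=x\times y$. Throughout, the angular velocity $\W(t)\in\mathbb{R}^3$ is continuous and bounded on $t\geq0$. The proof in~\cite{Wu} assumes that both $\W$ and $\dot\W$ are bounded. The measurements are
\begin{align}
v_l^B=R^\T v_l^I\quad(l=1,\dots,n),\qquad \W_y=\W+\ga, \label{eq:meas}
\end{align}
where the $v_l^I$ are known, fixed unit vectors and $\ga$ is an unknown constant bias.

For weights $k_l>0$, write
\begin{align*}
K=\sum_{l=1}^n k_lv_l^I(v_l^I)^\T=\sum_{p=1}^3\lam_pu_pu_p^\T,
\end{align*}
with $[u_1,u_2,u_3]\in\SO$. We assume $\lam_1,\lam_2>0$ and $\lam_3\geq0$, in any order of size. Let $\bar R\in\SO$ and $\bar\ga\in\mathbb{R}^3$ be the estimates, and define the orthonormal frames
\begin{align*}
b_p=R^\T u_p,\qquad \bar b_p=\bar R^\T u_p\qquad(p=1,2,3).
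\end{align*}
From now on, the indices $i,j$ satisfy $\{i,j\}=\{1,2\}$. The first frame is available from \eqref{eq:meas}, since $\lam_ib_i=\sum_lk_l(v_l^I\cdot u_i)v_l^B$ and $b_3=b_1\times b_2$.

The estimation errors are
\begin{align*}
E=R\bar R^\T,\qquad\tilde\ga=\ga-\bar\ga.
\end{align*}
The desired equilibrium $(E,\tilde\ga)=(I,0)$ is \textit{globally asymptotically stable} if, whatever the initial mode of the observer, it is Lyapunov stable and every maximal solution converges to it.

\section{Hybrid Attitude Observer on $\SO$}

\subsection{Error Functions and Switching Logic}

The observer of~\cite{Wu} has one nominal mode and two expelling modes. We label them $\m=0,1,2$, corresponding to I, III, II in~\cite{Wu}, so that mode $i$ expels $\bar b_i$. The error functions are
\begin{align}
\Psi_0&=\sum_{p=1}^3\lam_p(1-b_p\cdot\bar b_p), \label{eq:Psi0}\\
\Psi_i&=\lam_i(\al+\be\, b_3\cdot\bar b_i)+\sum_{p\neq i}\lam_p(1-b_p\cdot\bar b_p). \label{eq:Psii}
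\end{align}
Their differences are
\begin{align}
\Psi_i-\Psi_0=\lam_ig_i,\qquad g_i=\al-1+(b_i+\be b_3)\cdot\bar b_i. \label{eq:g}
\end{align}
The innovation is
\begin{align}
e_H=\begin{cases}
\sum_{p=1}^3\lam_p\,b_p\times\bar b_p, & \m=0,\\[2pt]
\lam_j\,b_j\times\bar b_j+b_3\times(\lam_3\bar b_3-\be\lam_i\bar b_i), & \m=i.
\end{cases} \label{eq:eH}
\end{align}
Since $Rb_p=u_p$ and $R\bar b_p=Eu_p$, both $\Psi_\m$ and $Re_H$ are continuous functions of $(E,\m)$ alone. We call $(E,\m)\neq(I,0)$ an \textit{undesired critical point} if $e_H=0$ there.

With $\rho=\min\{\Psi_0,\Psi_1,\Psi_2\}$, the flow and jump sets are
\begin{align}
\C=\{\Psi_\m-\rho\leq\de\},\qquad \D=\{\Psi_\m-\rho\geq\de\}. \label{eq:CD}
\end{align}
For gains $k_R,k_I>0$, the observer is the hybrid system~\cite{Goebel}
\begin{gather}
\dot{\bar R}=\bar R(\W_y-\bar\ga+k_Re_H)^\wedge,\quad \dot{\bar\ga}=-k_Ie_H\quad\text{on }\C, \label{eq:flow}\\
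\m^+\in\argmin_{\m'}\Psi_{\m'}\quad\text{on }\D. \label{eq:jump}
\end{gather}
Flows preserve the mode, and jumps preserve the estimates. As in~\cite{Lee,Berkane}, the set $\C$ is closed. The strict inequality used for $\C$ in~\cite{Wu} is discussed after Proposition~\ref{prop:main}.

We call the parameters \textit{admissible} if
\begin{equation}
\begin{gathered}
1<\al<2,\qquad|\be|<\al-1,\qquad 0<\de<\de_0,\\
\de_0=\min\{\lam_1,\lam_2\}\min\{2-\al,\ \al-1-|\be|\}.
\end{gathered} \label{eq:adm}
\end{equation}
The claim of~\cite[Proposition 2]{Wu} is that admissible parameters always give global asymptotic stability and finitely many jumps.

\subsection{Counterexample}

\begin{prop}\label{prop:counter}
Let $v_p^I=u_p$ be the coordinate axes, with weights $(\lam_1,\lam_2,\lam_3)=(k_1,k_2,k_3)=(14,12,4)$. Let $\al=\frac32$ and $\be=\frac14$, so that every $\de\in(0,3)$ is admissible. For any such $\de$, any gains and any $\W$, the observer has a solution with constant attitude error $E\neq I$.
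\end{prop}

\begin{proof}
Take $\m=2$, $\bar\ga=\ga$ and $\bar R(t)=E^\T R(t)$, where $E$ is the fixed rotation about $u_1$ for which
\begin{align*}
\bar b_1=b_1,\quad \bar b_2=\tfrac15(-4b_2+3b_3),\quad \bar b_3=-\tfrac15(3b_2+4b_3).
\end{align*}
Then $e_H=b_3\times(4\bar b_3-3\bar b_2)=b_3\times(-5b_3)=0$, so the differential equations \eqref{eq:flow} hold. Also $g_1=\frac32$ and $g_2=-\frac3{20}$, so $\Psi_2<\Psi_0<\Psi_1$. Hence $\Psi_\m-\rho=0$ for all time, and no jump occurs.
\end{proof}

The error in~\cite{Wu} is in its Table I, whose entries for the expelling modes are critical only when $\lam_3=0$. For instance, at the entry $(\bar b_1,\bar b_2,\bar b_3)=(b_1,-b_3,b_2)$ for mode $2$, equation \eqref{eq:eH} gives $e_H=-\lam_3b_1$.

\section{Global Asymptotic Stability on $\SO$}

\subsection{Exact Hysteresis Gap}

For $\be\neq0$, define
\begin{align*}
r_i=\sqrt{\lam_3^2+\be^2\lam_i^2},\qquad c_i=\frac{\lam_3}{r_i},\qquad s_i=\frac{\be\lam_i}{r_i},
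\end{align*}
and
\begin{align}
F_i(\phi)&=\lam_i(\al-1-c_i+\be s_i\cos\phi)\nonumber\\
&\quad+\lam_j\max\{0,\ 1-\al-\cos\phi-\be\sin\phi\}. \label{eq:F}
\end{align}
If $r_i\neq\lam_j$, let $\Delta_i$ be the smaller of the two numbers
\begin{align*}
F_i(0)&=\lam_i(\al-1-c_i+\be s_i),\\
F_i(\pi)&=\lam_i(\al-1-c_i-\be s_i)+\lam_j(2-\al).
\end{align*}
In the exceptional case $r_i=\lam_j$, let $\Delta_i=\min_\phi F_i(\phi)$. Set $\Delta=\min\{\Delta_1,\Delta_2\}$.

\begin{prop}\label{prop:main}
Let $\W$ be continuous and bounded, and let the observer \eqref{eq:Psi0}--\eqref{eq:jump} have admissible parameters.
\begin{itemize}
\item[(i)] Every maximal solution exists for all $t\geq0$ and has finitely many jumps. The desired equilibrium is Lyapunov stable.
\item[(ii)] The desired equilibrium is globally asymptotically stable if and only if
\begin{align}
\lam_1\neq\lam_2,\qquad\be\neq0,\qquad\de<\Delta. \label{eq:iff}
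\end{align}
\end{itemize}
\end{prop}

\begin{proof}
See Appendix A.
\end{proof}

The first two conditions in \eqref{eq:iff} are implicit in~\cite{Wu}, whose proof takes $\lam_1>\lam_2>\lam_3$ and whose construction involves $\be/|\be|$. The third is the missing hypothesis.

If $\C$ is defined by a strict inequality, as in~\cite{Wu}, every solution is still a solution of the system above, and it extends to all $t\geq0$ by the same argument. Hence (i) and the sufficiency of \eqref{eq:iff} remain valid. The nonconvergent solutions that we construct satisfy $\Psi_\m-\rho<\de$, except when $\de=\Delta$. For the strict convention, only that single value of $\de$ is left undecided.

\subsection{Modified Observer}

Retuning $\al,\be,\de$ does not always repair the observer. Suppose that $2\lam_3\geq\max\{\lam_1,\lam_2\}$ and $\be\neq0$. Then $(\lam_3+\be^2\lam_i)^2\geq r_i^2$, that is, $c_i+\be s_i\geq1$, and so
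\begin{align*}
2\Delta\leq F_1(\pi)+F_2(\pi)=\sum_{i=1}^2\lam_i(1-c_i-\be s_i)\leq0.
\end{align*}
For such weights, no admissible choice satisfies \eqref{eq:iff}. The following change works for every value of the third eigenvalue.

\begin{prop}\label{prop:mod}
Let $\W$ be continuous and bounded, and let $\lam_1\neq\lam_2$ and $\be\neq0$. Delete the term $\lam_3\,b_3\times\bar b_3$ from $e_H$ in every mode, and keep the rest of the observer unchanged. Then, for all admissible parameters \eqref{eq:adm}, the desired equilibrium is globally asymptotically stable and every solution has finitely many jumps. This holds for both conventions for $\C$.
\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

The deletion amounts to returning to the two-direction error functions of~\cite{Lee}. The nominal mode is then the complementary filter for the directions $b_1,b_2$.

\section{Numerical Examples}

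The following values compare the bound $\de_0$ claimed in~\cite{Wu} with the threshold $\Delta$ for the unmodified observer. They are rounded, and they are not used in the proofs.
\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
$(\lam_1,\lam_2,\lam_3)$ & $\al$ & $\be$ & $\de_0$ & $\Delta$\\
\hline
$(14,12,1)$ & $1.75$ & $0.5$ & $3$ & $4.59$\\
$(14,12,4)$ & $1.75$ & $0.5$ & $3$ & $0.48$\\
$(14,12,4)$ & $1.5$ & $0.25$ & $3$ & $-1.80$\\
$(1.75,1.19,0.68)$ & $1.9$ & $0.899$ & $0.0012$ & $-0.4$\\
\hline
\end{tabular}
\end{center}
The claimed range is entirely valid in the first row and partly valid in the second. In the last two rows, no gap is valid. The third row is Proposition~\ref{prop:counter}. The fourth uses the data of~\cite[Section V-B]{Wu}, with the eigenvalues in decreasing order. It does not conflict with the convergence reported there, which concerns particular initial estimates.

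\section{Conclusions}

The range of hysteresis gaps in~\cite{Wu} does not by itself ensure global asymptotic stability. For bounded angular velocity and a closed flow set, \eqref{eq:iff} is exactly what must be added. If $\lam_1\neq\lam_2$ and $\be\neq0$, deleting the third innovation term recovers the whole range. Both results follow from one identity for the critical points and two applications of Barbalat's lemma.

\section*{Appendix}

\subsection*{A. Proof for Proposition \ref{prop:main}}

The proof applies to any weights $\lam_1,\lam_2>0$ and $\lam_3\geq0$. It does not use that they are eigenvalues of $K$.

\paragraph{Critical Points}

We show that \eqref{eq:iff} holds if and only if $\C$ contains no undesired critical point.

Let $M=\sum_p\mu_pb_pb_p^\T$, where $\mu_p\geq0$ and at most one $\mu_p$ is zero. Let $Q$ be the rotation by $\theta$ about a unit vector $a$. Rodrigues' formula, $Qx=x\cos\theta+(a\times x)\sin\theta+(1-\cos\theta)(a\cdot x)a$, gives
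\begin{align}
\sum_p\mu_p\,b_p\times Qb_p&=\sin\theta\,(\tr[M]I-M)a\nonumber\\
&\quad+(1-\cos\theta)\,(Ma)\times a. \label{eq:rod}
\end{align}
The matrix $\tr[M]I-M$ is positive definite. If \eqref{eq:rod} vanishes, the inner product with $a$ therefore gives $\sin\theta=0$. So \eqref{eq:rod} vanishes exactly when $Q=I$, or $Q=2aa^\T-I$ is the half-turn about an eigenvector $a$ of $M$.

\textit{Mode $0$.} Here $e_H$ is \eqref{eq:rod} with $\mu_p=\lam_p$ and $Qb_p=\bar b_p$. If $\lam_1\neq\lam_2$, every eigenvector of $M$ is normal to $b_1$ or to $b_2$. An undesired critical point thus has $\bar b_i=-b_i$ for some $i$. By \eqref{eq:g}, $\Psi_0-\Psi_i=\lam_i(2-\al)>\de$, so it lies outside $\C$. If $\lam_1=\lam_2$, the half-turn about $b_1+b_2$ is critical and has $g_1=g_2=\al-1>0$, so it lies in $\C$.

\textit{Mode $i$.} By \eqref{eq:g}, a point in this mode lies outside $\C$ if and only if
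\begin{align}
\Psi_i-\min\{\Psi_0,\Psi_j\}=\lam_ig_i+\lam_j\max\{0,-g_j\} \label{eq:gap}
\end{align}
exceeds $\de$. If $\be=0$, the point $(\bar b_i,\bar b_j,\bar b_3)=(-b_i,b_j,-b_3)$ is critical and has $g_i<0<g_j$, so it lies in $\C$.

For $\be\neq0$, turn the estimated frame about $\bar b_j$ by defining
\begin{align*}
Qb_i=c_i\bar b_i+s_i\bar b_3,\quad Qb_j=\bar b_j,\quad Qb_3=c_i\bar b_3-s_i\bar b_i.
\end{align*}
As $\bar R$ ranges over $\SO$, so does $Q$, and $\bar b_i=c_iQb_i-s_iQb_3$. Now $e_H$ is \eqref{eq:rod} with $(\mu_i,\mu_j,\mu_3)=(0,\lam_j,r_i)$. The zero eigenvalue is simple, so each eigenvector of $M$ is parallel or normal to $b_i$.

If $Q$ is the identity or the half-turn about $b_i$, then $\bar b_i=c_ib_i\mp s_ib_3$. Hence $\lam_ig_i\geq\lam_i(\al-1-|\be|)>\de$, and the point lies outside $\C$.

The remaining critical points are the half-turns about $a=b_j\cos\frac\phi2+b_3\sin\frac\phi2$, where $\phi\in\{0,\pi\}$ if $r_i\neq\lam_j$, and $\phi$ is arbitrary otherwise. At these points,
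\begin{align*}
\bar b_i&=-c_ib_i-s_i(b_j\sin\phi-b_3\cos\phi),\\
\bar b_j&=b_j\cos\phi+b_3\sin\phi,
\end{align*}
so \eqref{eq:gap} equals $F_i(\phi)$. They all lie outside $\C$ exactly when $\de<\Delta_i$. This proves the equivalence.

\paragraph{Error Dynamics}

Let $\eta=\tilde\ga+k_Re_H$. Along flows, $\dot{\bar R}=\bar R(\W+\eta)^\wedge$, so \eqref{eq:kin} and \eqref{eq:flow} give
\begin{align}
\dot E=-R\hat\eta\bar R^\T,\qquad\dot{\tilde\ga}=k_Ie_H. \label{eq:Edot}
\end{align}
Therefore $b_p\cdot\bar b_q=u_p^\T Eu_q$ has derivative $\eta\cdot(b_p\times\bar b_q)$. In every mode, $\Psi_\m=\mathrm{const}-\sum w_{pq}\,b_p\cdot\bar b_q$ and $e_H=\sum w_{pq}\,b_p\times\bar b_q$, with the same constants $w_{pq}$. Thus $\dot\Psi_\m=-\eta\cdot e_H$, and
\begin{align}
\V=\Psi_\m+\frac{\|\tilde\ga\|^2}{2k_I}\quad\text{satisfies}\quad\dot\V=-k_R\|e_H\|^2. \label{eq:Vdot}
\end{align}

\paragraph{Stability}

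By \eqref{eq:adm}, $\Psi_0\geq0$ and $\Psi_i\geq\lam_i(\al-|\be|)>\lam_i>\de$. So $\V$ is nonnegative, does not increase along flows, and drops by at least $\de$ at each jump. Hence $\tilde\ga$ is bounded, and there are at most $\V(0)/\de$ jumps. Every point lies in $\D$ or in the interior of $\C$, so a bounded solution can always be continued. Maximal solutions therefore exist for all $t\geq0$.

Near $E=I$ we have $\Psi_i-\Psi_0>\de$ for both $i$, so an initial expelling mode jumps at once to mode $0$. For small initial errors, $\V$ is then below $\min\{\lam_1,\lam_2\}$, and the mode remains $0$. In that mode, $\Psi_0=\frac12\sum_p\lam_p\|u_p-Eu_p\|^2$ vanishes only at $E=I$, because a rotation fixing $u_1$ and $u_2$ is the identity. Thus $\V$ is a positive definite function of $(E,\tilde\ga)$ that does not increase. This proves (i).

\paragraph{Convergence}

Barbalat's lemma~\cite[Lemma 8.2]{Khalil} states that if $f(t)$ has a finite limit as $t\to\infty$ and $\dot f$ is uniformly continuous, then $\dot f\to0$.

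Assume \eqref{eq:iff}, and consider a solution after its last jump. The variables $R,\bar R,\tilde\ga$ are bounded and have bounded derivatives, so every polynomial in their entries is uniformly continuous in $t$. By \eqref{eq:Edot} and \eqref{eq:Vdot}, $\dot\V$ and the entries of $\dot E$ are such polynomials.

Since $\V$ converges, the lemma gives $e_H\to0$. Every limit point of $(E,\m)$ then has $e_H=0$ and lies in the closed set $\C$. By a), it equals $(I,0)$, so $E\to I$ by compactness. The lemma applied to $E$ now gives $\eta\to0$, and hence $\tilde\ga=\eta-k_Re_H\to0$. Together with (i), this proves global asymptotic stability.

Conversely, if \eqref{eq:iff} fails, a) provides an undesired critical point $(E_*,\m)\in\C$. Here $E_*\neq I$, since $(I,i)\notin\C$ by c). Then $\bar R=E_*^\T R$, $\bar\ga=\ga$ is a solution in mode $\m$ with $E\equiv E_*$. This proves (ii). \hfill$\blacksquare$

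\subsection*{B. Proof for Proposition \ref{prop:mod}}

By \eqref{eq:g}, the switching logic does not depend on $\lam_3$. The modified observer is therefore \eqref{eq:Psi0}--\eqref{eq:jump} with the weight $\lam_3$ replaced by zero. Then $c_i=0$, and \eqref{eq:F} gives $F_i\geq\lam_i(\al-1-|\be|)>\de$. So \eqref{eq:iff} holds, and Appendix A applies. The strict convention is covered by the remark after Proposition~\ref{prop:main}. \hfill$\blacksquare$

For this proposition alone, the treatment of mode $i$ in a) can be replaced by one inner product. With $\lam_3=0$, a critical point satisfies $0=b_j\cdot e_H=\pm\be\lam_i\,b_i\cdot\bar b_i$. Hence $\Psi_i-\Psi_0\geq\lam_i(\al-1-|\be|)>\de$ by \eqref{eq:g}.

\end{document}
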